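# Acceleration is optimal below quadratic memory: lower bounds for least squares and empirical risk minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the accelerated rates for empirical risk minimization (ERM) and least-squares regression cannot be improved by any algorithm whose memory is much smaller than the Hessian. Earlier lower bounds with these rates restrict how the algorithm sees the data. Ours let it read an entire summand and compute without limit, and restrict only the number of bits that it keeps between accesses.

For a sum of $n$ least-squares objectives on $\mathbb R^d$ with condition number $\kappa$, and $d\to\infty$, an algorithm with $o(d^2)$ bits of memory needs $\Omega(n\sqrt\kappa\log(1/\epsilon))$ accesses. For two machines that exchange $o(d^2)$ bits, Chebyshev iteration has exactly the optimal rate per round. We also obtain lower bounds for minibatch methods on Gaussian data and for multi-pass principal component analysis.

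The proofs turn an affine isoperimetric inequality into a bound on how far one holder of the data can get ahead of the others in learning the solution.

## 1 Introduction

Many learning problems ask for the minimizer of a sum of convex losses,

$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\sum_{i=1}^n\psi_i(x).\tag{1}$$

The basic case is least-squares regression, in which each summand is a block of examples:

$$\psi_i(x)=\tfrac12\|A_ix-y_i\|^2.\tag{2}$$

Frostig, Ge, Kakade and Sidford (2015), and independently Lin, Mairal and Harchaoui (2015), solved (1) by repeatedly minimizing heavily regularized versions of it. Their methods reach relative error $\epsilon$ with $\widetilde O(n\sqrt\kappa\log(1/\epsilon))$ accesses to the summands, and can be run while storing a few vectors. Here $\kappa$ compares the smoothness of one summand to the strong convexity of the sum.

This rate is usually called optimal. For least squares, however, the lower bounds that we know of are of two kinds.

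1. Some restrict what an access reveals, for example to a gradient, a proximal point or a matrix-vector product. These give the right rate. But an algorithm that accesses $\psi_i$ has $A_i$ and $y_i$ in hand, so after $n$ accesses it has seen everything. It could use the data to build a sketch, a sparse preconditioner or any other summary.

2. Others allow arbitrary computation and bound the total number of bits communicated. Iterative methods communicate only about $d\sqrt\kappa$ numbers per digit of accuracy, so such bounds say nothing about algorithms with more memory than that.

Storing the Hessian takes $O(d^2)$ numbers and makes $n$ accesses sufficient. It has remained possible that some intermediate amount of memory, say $d^{1.5}$, would buy a better dependence on $\kappa$. We show that it does not.

**Theorem 1.1 (Optimality of the accelerated rate).** *There are universal constants $c,\epsilon_0>0$ such that the following holds. Let $n\ge2$, $d\ge8n$, $\kappa\ge2$, $\epsilon\le\epsilon_0$ and $S\ge d\log d$. Suppose that a randomized algorithm with $S$ bits of memory makes $T$ adaptive accesses, each revealing an entire summand. Suppose that it reaches relative error $\epsilon$ with probability at least $1/2$ on every $\kappa$-conditioned instance of (1)–(2). Then*

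$$T\ \ge\ c\,\min\Big\{\,n\sqrt\kappa\,\log(1/\epsilon),\ \ d\sqrt{\log(1/\epsilon)/S}\,\Big\}.$$

*In particular, $T\ge c\,n\sqrt\kappa\log(1/\epsilon)$ whenever $S\le d^2/(n^2\kappa\log(1/\epsilon))$.*

The case $n=2$ says that least-squares regression requires $\Omega(\sqrt\kappa\log(1/\epsilon))$ passes over the data unless the memory exceeds $d^2/(\kappa\log(1/\epsilon))$ bits. We derive the theorem in Section 3 from a two-party lower bound whose leading constant is exact.

### 1.1 Formal setup

**Assumption 1.2 (Regularity).** The summands have the form (2). The instance is *$\kappa$-conditioned*, meaning that $\mu I\preceq\nabla^2F\preceq\kappa\mu I$ for some $\mu>0$.

Each summand is then $\kappa\mu$-smooth. Hence $\lceil\kappa\rceil$ also bounds the condition number of Frostig et al. (2015), and our lower bounds apply to their parameter. We measure accuracy by

$$\operatorname{err}(\hat x)=\frac{F(\hat x)-F^{\rm opt}}{F(0)-F^{\rm opt}}.$$

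**Assumption 1.3 (Computational model).** The algorithm passes through states $M_0,\dots,M_T\in\{0,1\}^S$, where $M_0$ is fixed. At step $t$:

- it chooses an index $i$ as a function of $M_{t-1}$;
- it computes $M_t$ as a function of $M_{t-1}$ and all the data of $\psi_i$.

The output is a function of $M_0,\dots,M_T$. All these functions are arbitrary measurable maps, and may depend on $t$ and on a random string stored for free. Time and workspace within a step are unlimited.

**Notation.** Logarithms are natural, and $\log_+=\max\{\log,0\}$. We write $H$ for entropy, $I$ for mutual information and $D$ for relative entropy. The orthogonal projection onto a subspace $U$ is $P_U$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. We often use the variational formula

$$D(\nu\|\sigma)=\sup_\varphi\big\{\mathbb E_\nu\varphi-\log\mathbb E_\sigma e^\varphi\big\}.\tag{3}$$

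### 1.2 Lower bounds and related work

| Source | Algorithms covered | Lower bound |
|---|---|---|
| Nemirovski and Yudin (1983) | deterministic, matrix-vector products | $\sqrt\kappa\log(1/\epsilon)$ products |
| Dereziński et al. (2026) | randomized, matrix-vector products | $\sqrt\kappa\log(1/\epsilon)$ products |
| Woodworth and Srebro (2016) | gradient and proximal oracles | $n\sqrt\kappa\log(1/\epsilon)$ accesses |
| Arjevani and Shamir (2015) | distributed, under a span assumption | $\sqrt\kappa\log(1/\epsilon)$ rounds |
| Dagan et al. (2019) | arbitrary | $d^2$ bits in total |
| **This work** | arbitrary, $o(d^2)$ bits of memory | $n\sqrt\kappa\log(1/\epsilon)$ accesses |
| **This work** | arbitrary, $o(d^2)$ bits of communication | $\sqrt\kappa\log(1/\epsilon)$ rounds |

*Table 1: Lower bounds in high dimension and for small $\epsilon$, up to constants. The randomized construction of Woodworth and Srebro is not quadratic. The bound of Dagan et al. does not constrain $\kappa$.*

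**Empirical risk minimization.** The logarithmic overheads of the 2015 algorithms were reduced by Allen-Zhu (2017) and Carmon et al. (2022). Oracle lower bounds for finite sums are due to Agarwal and Bottou (2015), Lan and Zhou (2018), and Woodworth and Srebro (2016). We borrow from the last of these the device of placing pairs of summands in orthogonal subspaces.

**Linear least-squares regression.** Braverman et al. (2020) proved a randomized lower bound on matrix-vector products. Dereziński, Epperly and Meyer (2026) made it tight; see also Shamir (2026).

The closest earlier work is that of Arjevani and Shamir (2015). They obtain our number of rounds when the machines' iterates are confined to certain spans, and they treat unrestricted algorithms for a single round. Theorem 3.3 removes the span assumption for any number of rounds.

Total communication was studied by Tsitsiklis and Luo (1987), Dagan, Kur and Shamir (2019), and Vempala, Wang and Woodruff (2020). Dagan et al. also use the difficulty of intersecting two random subspaces.

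**Memory.** Woodworth and Srebro (2019) asked how memory affects oracle complexity, and Marsden et al. (2022) proved tradeoffs for nonsmooth functions. For regression from fresh Gaussian samples, Sharan, Sidford and Valiant (2019) showed that subquadratic memory forces $\Omega(d\log\log(1/\epsilon))$ samples. To our knowledge, no earlier result gives a number of passes polynomial in $\kappa$ for least squares against nearly quadratic memory.

**Additional related work.** Our round-by-round argument is modeled on pointer chasing (Nisan and Wigderson, 1993), and on the gradual growth of overlap with a planted vector in Simchowitz, El Alaoui and Recht (2018). Kacham and Woodruff (2023) proved nearly logarithmic round lower bounds for matrix recovery from linear measurements.

Data processing inequalities for protocols were developed by Braverman et al. (2016). Averages over random subspaces were used in communication complexity by Klartag and Regev (2011). The passage from norm inequalities to entropy inequalities follows Carlen and Cordero-Erausquin (2009).

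### 1.3 Main results

All our results come from one fact about a random subspace $U$ and a hidden unit vector $v\in U$. If $U$ has half the ambient dimension, then any random variable $W$ satisfies

$$I(v;W)\le 2\,I(v;W\mid U)+\tfrac2d\,I(U;W).$$

We take $W$ to be the transcript of a computation and $U$ to be one party's data. The inequality says that this party can at most match the information about $v$ supplied by the others, apart from $O(1/d)$ nats per bit communicated. The constant must be exactly $2$ for this to help. Any larger constant would let information grow geometrically at a rate independent of $\kappa$.

- In Section 2 we derive the inequality, and extend it to a pair of hidden vectors, one in $U$ and one in $U^\perp$.

- In Section 3 we plant such pairs in a least-squares problem. With $K$ rounds and $o(d^2)$ bits, the expected error is at least
$$\Big(\tfrac14-o(1)\Big)\Big(\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2(K+1)}.$$
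Chebyshev iteration achieves the same expression with $4$ in place of $\frac14$. Theorem 1.1 follows, as does a tradeoff between parallel work and depth.

- In Section 4 we treat ridge regression on i.i.d. Gaussian examples, accessed adaptively in fixed minibatches. With nearly linear memory, the accelerated rate is optimal already for minibatches of $\widetilde O(\kappa)$ examples. The same argument gives an $\Omega(\log d/\sqrt{\rm gap})$ lower bound on the passes needed to find a top eigenvector.

### 1.4 Paper organization

Sections 2, 3 and 4 each state their results and then prove them. Section 5 describes what the bounds leave open. Appendix A contains two elementary estimates.

## 2 Information in a random subspace

We first state the geometric input and its two consequences (Section 2.1), and then derive them (Section 2.2).

### 2.1 Incidences and flags

**Definition 2.1.** Let $1\le k<d$. A *$(d,k)$-incidence* is a pair $(v,U)$ in which $U$ is a uniformly random $k$-dimensional subspace of $\mathbb R^d$ and $v$ is uniform on the unit sphere of $U$.

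For $d=2k\ge4$, a *flag* is a triple $(u,w,U)$ in which $U$ is as above and, given $U$, the vectors $u$ and $w$ are independent and uniform on the unit spheres of $U$ and $U^\perp$.

By rotation invariance, these laws can also be sampled in the opposite order. One draws a uniform unit vector $v$, or a uniform orthonormal pair $(u,w)$. One then draws $U$ uniformly subject to $v\in U$, or to $u\in U\subseteq w^\perp$.

The next theorem is due to Busemann and Straus (1960) and Grinberg (1991) for convex bodies. The form for Borel sets is in Gardner (2007). Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$.

**Theorem 2.2 (Section inequality).** *For every bounded Borel set $B\subset\mathbb R^d$ and a uniformly random $k$-dimensional subspace $U$, with $1\le k<d$,*

$$\mathbb E\Big(\frac{\operatorname{vol}_k(B\cap U)}{\omega_k}\Big)^d\le\Big(\frac{\operatorname{vol}_d(B)}{\omega_d}\Big)^k.$$

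**Lemma 2.3 (Incidences).** *Let $(v,U)$ be a $(d,k)$-incidence.*

*(a) Every jointly distributed random variable $W$ satisfies*

$$I(v;W)\le\frac dk\,I(v;W\mid U)+\frac1k\,I(U;W).$$

*(b) If $0\le\Phi\le1$ and $f(v)=\mathbb E[\Phi(U)\mid v]$, then $\|f\|_{d/(d-k)}\le(\mathbb E\,\Phi(U))^{1-1/d}$.*

Norms of functions are taken with respect to the uniform probability measures.

**Lemma 2.4 (Flags).** *Let $(u,w,U)$ be a flag in $\mathbb R^d$. Every jointly distributed $W$ satisfies*

$$I(u,w;W)\le2\,I(u,w;W\mid U)+\frac4d\,I(U;W).$$

### 2.2 Analysis

*Proof of Lemma 2.3.* For a bounded Borel function $h\ge0$ on the sphere, let $\mathcal Rh(U)=\mathbb E[h(v)\mid U]$. Apply Theorem 2.2 to

$$B=\{ty:\ \|y\|=1,\ 0\le t\le h(y)^{1/k}\}.$$

In polar coordinates, the two normalized volumes are $\mathcal Rh(U)$ and $\mathbb E\,h^{d/k}$. Therefore

$$\|\mathcal Rh\|_d\le\|h\|_{d/k}.\tag{4}$$

(a) Let $\nu$ be any law of a pair $(v,U)$ with $v\in U$. Let $D_v$ and $D_U$ be the relative entropies of its marginals with respect to the uniform laws. Let $D_{v\mid U}$ be the $\nu$-average relative entropy of $v$ given $U$, with respect to the uniform law on the sphere of $U$.

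Take a bounded $\varphi$ and put $h=e^{k\varphi/d}$. Two applications of (3), followed by (4), give

$$\frac kd\,\mathbb E_\nu\varphi\le D_{v\mid U}+\mathbb E_\nu\log\mathcal Rh\le D_{v\mid U}+\frac1dD_U+\frac kd\log\mathbb E\,e^\varphi.$$

Taking the supremum over $\varphi$ yields $\frac kdD_v\le D_{v\mid U}+\frac1dD_U$. Apply this to the conditional law of $(v,U)$ given $W$, and average over $W$.

(b) By Hölder's inequality and (4),

$$\mathbb E[fh]=\mathbb E[\Phi\cdot\mathcal Rh]\le\|\Phi\|_{d/(d-1)}\|h\|_{d/k}\le(\mathbb E\,\Phi)^{1-1/d}\|h\|_{d/k}.$$

Take $h=f^{k/(d-k)}$. ∎

*Proof of Lemma 2.4.* We may assume that $I(u,w,U;W)$ is finite. Since $(u,U)$ is a $(2k,k)$-incidence,

$$I(u;W)\le2I(u;W\mid U)+\tfrac1kI(U;W).\tag{5}$$

Given $u$, the pair $(w,U^\perp)$ is a $(2k-1,k)$-incidence inside $u^\perp$. Hence

$$I(w;W\mid u)\le2I(w;W\mid u,U)+\tfrac1kI(U;W\mid u).$$

The chain rule gives $I(U;W\mid u)=I(U;W)+I(u;W\mid U)-I(u;W)$, so

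$$I(u,w;W)\le\big(1-\tfrac1k\big)I(u;W)+\tfrac1kI(u;W\mid U)+2I(w;W\mid u,U)+\tfrac1kI(U;W).$$

After substituting (5), the coefficient of $I(u;W\mid U)$ is $2-1/k$, and that of $I(U;W)$ is at most $2/k=4/d$. ∎

## 3 Least squares between two parties

We define protocols (Section 3.1), give the hard instance and state the resulting bounds (Section 3.2), and then prove them together with Theorem 1.1 (Section 3.3).

### 3.1 Protocols

**Definition 3.1.** Alice holds $\psi_1$ and Bob holds $\psi_2$, and they share randomness. A *$(K,Q)$-protocol* has $K$ rounds. In each round, each party sends a self-delimiting message that depends on its own input and the messages of earlier rounds. The total length of the messages is at most $Q$ bits. At the end, a designated party outputs a vector $\hat x$, which may be any measurable function of what that party knows.

### 3.2 Instance

Fix an even $d\ge8$ and $\kappa>1$, and put

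$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad q=\kappa^{1/4},\qquad\tau=\sqrt{\frac{1-\rho^2}2}.$$

> **Instance 1 (Planted least squares)**
>
> 1. Draw a uniform orthonormal pair $(u,w)$ and an independent uniform unit vector $b$ in $\mathbb R^d$. Condition on the event $\mathcal E$ that $b_1=\langle b,u\rangle$ and $b_2=\langle b,w\rangle$ both lie in $[\tau,\,2\tau/\sqrt3\,]$.
> 2. Let $\theta$ be the least number in $[\pi/12,\pi/4]$ with
> $$(qb_1\cos\theta+q^{-1}b_2\sin\theta)\,(q^{-1}b_1\cos\theta+qb_2\sin\theta)=1,\tag{6}$$
> and let $\alpha$ be the first factor.
> 3. Put $x^\star=\alpha\,(q\cos\theta\;u+q^{-1}\sin\theta\;w)$.
> 4. Put $O=2P_{\operatorname{span}(x^\star,b)}-I$ and $(u',w')=(Ou,Ow)$.
> 5. Independently draw uniform $d/2$-dimensional subspaces $U$ and $V$, subject to $u\in U\subseteq w^\perp$ and $u'\in V\subseteq w'^\perp$.
> 6. Put $G_1=q^{-2}P_U+q^2P_{U^\perp}$ and $G_2=q^{-2}P_V+q^2P_{V^\perp}$, and let
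> $$\psi_i(x)=\tfrac12\big\|G_i^{1/2}x-G_i^{-1/2}b\big\|^2.$$
>
> Alice receives $(U,b)$ and Bob receives $(V,b)$.

Every outcome is $\kappa$-conditioned. Lemma 3.6 shows that $\theta$ exists and that $x^\star$ minimizes $\psi_1+\psi_2$. One can view the instance as a planted, rotation-invariant relative of the usual tridiagonal quadratic, split into its odd and even edges as in Arjevani and Shamir (2015).

Write $Z=(u,w,u',w')$ for the hidden variable, and $J=I(u,w;b)$ for the information that $b$ gives away. The heart of the proof is that neither party can know much more about $Z$ than the other.

**Lemma 3.2 (Balance).** *Let $\Pi$ be the transcript of a deterministic protocol that sends at most $Q$ bits on Instance 1, in any number of messages. Then*

$$\big|\,I(Z;\Pi\mid U,b)-I(Z;\Pi\mid V,b)\,\big|\le J+\frac{4Q}d.$$

A party learns nothing from its own messages. The lemma therefore limits the progress of each round, which gives the following bound.

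**Theorem 3.3 (Optimality of Chebyshev iteration).** *On Instance 1, the output of every $(K,Q)$-protocol satisfies*

$$\mathbb E\log_+\frac1{4\operatorname{err}(\hat x)}\ \le\ \frac d{d-4}\,(K+1)\left(2\log\frac1\rho+\frac{8Q}{d^2}+\frac{12\log(d\kappa)}d\right).$$

Fix $\kappa$ and $K$, and let $d\to\infty$ with $Q=o(d^2)$. Jensen's inequality gives

$$\mathbb E\operatorname{err}(\hat x)\ge\big(\tfrac14-o(1)\big)\rho^{2(K+1)}.$$

In the other direction, $K$ rounds suffice to apply a polynomial of degree $K$ in $G_1+G_2$ to $b$. Chebyshev iteration thus achieves error at most $4\rho^{2(K+1)}$. Rounding its messages to $O(\log d)$ bits per coordinate changes this by $o(1)$.

**Corollary 3.4 (Passes).** *Let $d\ge16$, $\kappa\ge2$, $\epsilon\le\epsilon_0$ and $d\log d\le S\le d^2/(\kappa\log(1/\epsilon))$. Suppose that a streaming algorithm with $S$ bits of memory solves every $\kappa$-conditioned regression problem with $2d$ examples to relative error $\epsilon$, with probability at least $1/2$. Then it makes $\Omega(\sqrt\kappa\log(1/\epsilon))$ passes.*

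**Corollary 3.5 (Work and depth).** *Let $d\ge8$ be even, $2\le\kappa\le d$, $\epsilon\le\epsilon_0$ and $B\ge1$. Suppose that an algorithm is given $\nabla F(0)$ and makes $N$ measurements $\operatorname{tr}(M\nabla^2F)$ in $K$ adaptive batches. Each answer may have error up to $d^{-B}\|M\|_F\|\nabla^2F\|$. Suppose that the algorithm reaches relative error $\epsilon$ with probability at least $1/2$ on every $\kappa$-conditioned instance. If $NB\log d\le d^2/\sqrt\kappa$, then $K=\Omega(\sqrt\kappa\log(1/\epsilon))$.*

### 3.3 Analysis

The argument has three parts.

- Lemma 3.6 checks the instance and computes $J$.
- Lemma 3.7, combined with Lemma 2.4, gives the balance lemma.
- An accurate solution locates $u$ and $w$, and so requires much information about $Z$.

**Lemma 3.6 (Properties of the instance).** *The angle $\theta$ exists, and the following hold.*

*(a) The triples $(u,w,b)$ and $(u',w',b)$ are exchangeable, and each determines the other. Both $(u,w,U)$ and $(u',w',V)$ are flags.*

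*(b) The minimizer of $F=\psi_1+\psi_2$ is $x^\star$, and $F(0)-F^{\rm opt}=\alpha^2\in\big[\tfrac12q^2\tau^2,\ \tfrac83q^2\tau^2\big]$.*

*(c) $J\le d\log(1/\rho)+4\log(d\kappa)$.*

*Proof.* Put $\beta=(q^2+q^{-2})/2\ge1$, so that $\tau^2=1/(1+\beta)$. The left side of (6) equals

$$b_1^2\cos^2\theta+b_2^2\sin^2\theta+\beta\,b_1b_2\sin2\theta.$$

At $\theta=\pi/4$ this is at least $\tau^2(1+\beta)=1$. At $\theta=\pi/12$ it is at most $\frac43\tau^2(1+\beta/2)\le1$. So $\theta$ exists by continuity.

(a) The orthogonal map $O$ fixes $b$ and $x^\star$. Hence $(u',w',b)$ has the same Gram matrix as $(u,w,b)$, and produces the same $\theta$, $\alpha$, $x^\star$ and $O$. The map from one triple to the other is therefore an involution.

This map commutes with orthogonal transformations. An orthogonally invariant law of a triple is determined by the law of its Gram matrix, so the involution preserves the law. By invariance, $(u,w)$ remains uniform after conditioning on $\mathcal E$. Step 5 thus produces flags.

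(b) Let

$$g=G_1x^\star=\alpha\,(q^{-1}\cos\theta\;u+q\sin\theta\;w).$$

The vector $x^\star$ has the same expansion in $(u',w')$ as in $(u,w)$, so $G_2x^\star=Og$.

We have $\langle g,x^\star\rangle=\alpha^2=\langle b,x^\star\rangle$, and (6) says that $\langle g,b\rangle=1=\langle b,b\rangle$. Thus $b$ is the projection of $g$ onto $\operatorname{span}(x^\star,b)$, and

$$(G_1+G_2)x^\star=g+Og=2b.$$

This is the optimality condition for $F$. It also gives $F(0)-F^{\rm opt}=\langle b,x^\star\rangle=\alpha^2$. The bounds on $\alpha$ follow from $q\ge1$, $\cos\theta\ge1/\sqrt2$ and $\cos\theta+\sin\theta\le\sqrt2$.

(c) Conditioning on $\mathcal E$ leaves both marginals uniform, so $J=\log(1/\Pr\mathcal E)$. Before conditioning, $(b_1,b_2)$ has density

$$\frac{d-2}{2\pi}\,(1-b_1^2-b_2^2)^{(d-4)/2}$$

on the unit disc. The event $\mathcal E$ contains the square $[\tau,\tau(1+\rho^2/(3d))]^2$, on which $1-b_1^2-b_2^2\ge\rho^2(1-1/d)$. Using $\tau^2\ge1/(2\sqrt\kappa)$ and $d\ge8$,

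$$\Pr\mathcal E\ge\frac{d-2}{2\pi}\cdot\frac{\rho^{d-4}}2\cdot\frac{\tau^2\rho^4}{9d^2}\ge\frac{\rho^d}{302\,d\sqrt\kappa}\ge\frac{\rho^d}{(d\kappa)^4}.\qquad∎$$

**Lemma 3.7 (Splitting the information).** *The transcript $\Pi$ of any deterministic protocol satisfies*

$$I(Z;\Pi\mid U,b)+I(Z;\Pi\mid V,b)\le I(Z;\Pi\mid b).$$

*Proof.* List the messages in order. Let $M$ be one of Alice's messages, and let $Y$ consist of $b$ and all earlier messages.

Given $b$, the inputs that produce these earlier messages form a product set in $(U,V)$. Since $U$ and $V$ are independent given $(Z,b)$, they remain independent given $(Z,Y)$. As $M$ is a function of $(U,Y)$, we get $I(Z;M\mid U,Y)=0$ and

$$I(Z;M\mid V,Y)=H(M\mid V,Y)-H(M\mid Z,Y)\le I(Z;M\mid Y).$$

The symmetric statements hold for Bob's messages. Sum over all messages using the chain rule. ∎

*Proof of Lemma 3.2.* Apply Lemma 2.4 with $W=(b,\Pi)$. Given $b$, the pair $(u,w)$ determines $Z$. Given $(u,w)$, the variables $U$ and $b$ are independent. Consequently,

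$$\begin{aligned}
I(u,w;W)&=J+I(Z;\Pi\mid b),\\
I(u,w;W\mid U)&=J-I(U;b)+I(Z;\Pi\mid U,b),\\
I(U;W)&\le I(U;b)+Q.
\end{aligned}\tag{7}$$

The term $I(U;b)$ enters with the negative coefficient $-2+4/d$, so we may drop it. This leaves

$$I(Z;\Pi\mid b)\le2I(Z;\Pi\mid U,b)+J+4Q/d.$$

By Lemma 3.7,

$$I(Z;\Pi\mid V,b)\le I(Z;\Pi\mid U,b)+J+4Q/d.$$

The reverse inequality follows by the symmetry in Lemma 3.6(a). ∎

*Proof of Theorem 3.3.* It suffices to prove the bound for each fixed value of the protocol's randomness. Let $\Pi_t$ be the transcript of the first $t$ rounds, and put

$$a_t=I(Z;\Pi_t\mid U,b),\qquad a_t'=I(Z;\Pi_t\mid V,b).$$

Consider the transcript consisting of $\Pi_{t-1}$ and Bob's message in round $t$. For it, the two informations in Lemma 3.2 are $a_t$ and $a'_{t-1}$. So $a_t\le a'_{t-1}+J+4Q/d$, and likewise with the parties exchanged. Therefore

$$\max\{a_K,a_K'\}\le K(J+4Q/d).\tag{8}$$

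By symmetry, assume that Alice outputs $\hat x$. Let $\sigma_1$ be the distance from $u$ to the line spanned by $P_U\hat x$. Let $\sigma_2$ be the distance from $w$ to the line spanned by $P_{U^\perp}\hat x$. If a projection vanishes, Alice picks any line in the corresponding subspace. Then

$$F(\hat x)-F^{\rm opt}\ge\tfrac12(\hat x-x^\star)^{\mathsf T}G_1(\hat x-x^\star)\ge\frac{\alpha^2}2\big(\sigma_1^2\cos^2\theta+\sigma_2^2\sin^2\theta\big)\ge\frac{\alpha^2}4\sigma_1\sigma_2,$$

because $\sin\theta\cos\theta\ge1/4$. Hence $4\operatorname{err}(\hat x)\ge\sigma_1\sigma_2$, and also $\sigma_1\sigma_2\le1$.

The two lines are determined by $(U,b,\Pi_K)$. Given $U$ alone, $u$ and $w$ are independent and uniform on their spheres. Formula (3) and Lemma A.1, applied in dimension $d/2$, give

$$\Big(\frac d2-2\Big)\,\mathbb E\log\frac1{\sigma_1\sigma_2}\le I(u,w;b,\Pi_K\mid U)+2\log d\le J+a_K+2\log d.$$

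The last step uses (7). Inserting (8) and Lemma 3.6(c) completes the proof. ∎

*Proof of Theorem 1.1.* Put

$$m=\lfloor n/2\rfloor,\qquad d'=2\lfloor d/(2m)\rfloor\ge d/n\ge8,\qquad\kappa'=\min\{\kappa,d'^2\}.$$

Place $m$ independent copies of Instance 1, with parameters $d'$ and $\kappa'$, on disjoint sets of coordinates. Each copy supplies two summands. If $n$ is odd, add a zero summand. For each unused coordinate $j$, add $\frac12\sqrt{\kappa'}\,x_j^2$ to the first summand. The result is $\kappa$-conditioned.

Let $T_i$ be the number of accesses to copy $i$, and let $e_i$ be the relative error of the output on that copy. By Lemma 3.6(b), the initial gaps of the copies agree within a factor of $6$. So on a successful run,

$$\sum_ie_i\le6m\epsilon\qquad\text{and}\qquad\sum_iT_i\le T.$$

Put $K=\lfloor4T/m\rfloor$. On such a run, at least half of the copies have both $e_i\le24\epsilon$ and $T_i\le K$.

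Alice and Bob now embed their instance as a uniformly random copy $i$, and draw the other copies from shared randomness. Both simulate the algorithm. When it accesses a summand of copy $i$, the owner of that summand computes the next state and sends it. If a $(K+1)$st such access is requested, they stop and output $0$.

This is a $(K,KS)$-protocol that reaches error $24\epsilon$ with probability at least $1/4$. For $\kappa'\ge2$ we have $\log(1/\rho)\le7/\sqrt{\kappa'}$, so Theorem 3.3 gives

$$\log\frac1{96\epsilon}\le C(K+1)\Big(\frac1{\sqrt\kappa}+\frac{KS}{d'^2}+\frac{\log d'}{d'}\Big).$$

If $K=0$, the right side is bounded by a universal constant. So $K\ge1$ once $\epsilon_0$ is small enough. Since $S\ge d\log d$, we obtain

$$\log(1/\epsilon)\le C\big(K/\sqrt\kappa+K^2S/d'^2\big).$$

The theorem follows from $T\ge Kn/12$ and $nd'\ge d$. ∎

*Proof of Corollary 3.4.* Take $n=2$ in the preceding proof. Each summand consists of $d$ examples, and a pass over the stream is simulated by two accesses. ∎

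*Proof of Corollary 3.5.* On Instance 1, both parties know $\nabla F(0)=-2b$. Moreover $|\operatorname{tr}(MG_i)|\le\sqrt d\,q^2\|M\|_F$ and $\|\nabla^2F\|\ge q^2$. Each party can therefore send its share of a measurement, to the required accuracy, in $O(B\log d)$ bits.

This gives a $(K,Cd^2/\sqrt\kappa)$-protocol. By Theorem 3.3, $\log(1/\epsilon)\le C(K+1)/\sqrt\kappa$, which proves the claim for small enough $\epsilon_0$. ∎

## 4 Gaussian data in minibatches

Theorem 1.1 uses large summands, and Corollary 3.4 uses a particular order of the examples. Here we consider i.i.d. examples and much smaller summands. Section 4.1 gives the instance and the results, and Section 4.2 gives the proofs.

### 4.1 Instance

> **Instance 2 (Gaussian minibatches)**, with parameters $p\ge2$, $1\le r<d$ and $\gamma\ge0$
>
> 1. Draw a uniform unit vector $v\in\mathbb R^d$.
> 2. Draw matrices $A_1,\dots,A_p\in\mathbb R^{r\times d}$ with independent $N(0,(I-vv^{\mathsf T})/d)$ rows.
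> 3. Put $s=\sqrt\gamma\,v+z$, with an independent $z\sim N(0,I/d)$.
>
> The algorithm knows $s$ at all times, and each access reveals one minibatch $A_j$.

For a deterministic algorithm, let $\Pi_t=(M_1,\dots,M_t)$ and $I_t=I(v;s,\Pi_t)$. Comparing the law of $s$ given $v$ with $N(0,I/d)$ shows that $I_0\le\gamma d/2$. The next lemma plays the role of the balance lemma for many parties and an adaptive order of access.

**Lemma 4.1 (Growth of information).** *For all $t\ge0$ and $1\le m<p$,*

$$I_{t+m}\le I_0+\frac rd\Big(mI_{t+m}+(p-m)I_t+p\Big)+\frac{(t+m)S}d.$$

We apply it first to the regularized problem that the proximal point method of Frostig et al. (2015) solves at each stage:

$$f_{s,\lambda}(x)=\frac12\sum_{j=1}^p\|A_jx\|^2+\frac\lambda2\|x-s\|^2.$$

**Theorem 4.2 (Ridge regression).** *There are universal constants $c,\lambda_0>0$ such that the following holds. Let $pr=d$, $0<\lambda\le\lambda_0$, $\gamma=5000\sqrt\lambda$ and $d\le S\le\lambda rd$. Suppose that an algorithm with $S$ bits of memory minimizes $f_{s,\lambda}$ to relative error $1/2$, with probability at least $1/2$ over Instance 2 and its own randomness. Then it makes at least $c\,p/\sqrt\lambda$ accesses.*

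With high probability, this problem has condition number $\kappa=\Theta(1/\lambda)$. The bound is therefore $\Omega(p\sqrt\kappa)$, which is the accelerated rate for $p$ summands. When $S=\widetilde O(d)$, it applies as soon as a minibatch has $\widetilde O(\kappa)$ examples.

The examples are exchangeable. So the case $p=2$ also gives $\Omega(\sqrt\kappa)$ passes for a stream that has been randomly shuffled once.

**Theorem 4.3 (Top eigenvector).** *There are universal constants $c,g_0>0$ such that the following holds. Let $0<g\le g_0$ and $S\ge d$. Suppose that an algorithm with $S$ bits of memory makes $P$ passes over the rows of a matrix $X$ with $d$ columns. Suppose that whenever the two largest eigenvalues of $X^{\mathsf T}X$ satisfy $\lambda_2\le(1-g)\lambda_1$, it outputs, with probability at least $1/2$, a unit vector whose inner product with the top eigenvector is at least $1/2$ in absolute value. Then*

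$$P\ge\frac c{\sqrt g}\log\frac{c\,g\,d^2}S.$$

For fixed $\eta>0$, memory $S\le d^{2-\eta}$ and gap $g\ge d^{-\eta/2}$, this is $\Omega(\log d/\sqrt g)$. That is the iteration count of the Lanczos method.

### 4.2 Analysis

*Proof of Lemma 4.1.* Let $U_j=\ker A_j$. Then $(v,U_j)$ is a $(d,d-r)$-incidence.

The matrix $A_j$ is independent of $v$ given $U_j$. Indeed, write $A_j=(A_jA_j^{\mathsf T})^{1/2}O_j$. The first factor is independent of $(v,O_j)$, and given $(v,U_j)$ the rows of $O_j$ form a uniform orthonormal basis of $U_j^\perp$.

*Factoring the likelihood.* Put $t'=t+m$. Given $s$, an event $\{\Pi_{t'}=\pi\}$ has the form $\bigcap_j\{A_j\in\mathcal A_j\}$. The set $\mathcal A_j$ records the transitions made at accesses to minibatch $j$. For these fixed sets, define

$$f_j(v)=\Pr[A_j\in\mathcal A_j\mid v],\qquad \bar f_j=\Pr[A_j\in\mathcal A_j],\qquad h_j=f_j/\bar f_j^{\,1-1/d}.$$

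By Lemma 2.3(b), the function $\chi_j=h_j^{d/r}$ has integral at most $1$ over the sphere.

Let $P_0(\pi\mid s)=\prod_j\bar f_j$. This is a probability distribution on transcripts, namely the one obtained when the minibatches are drawn independently from their marginal laws. The true law $P$ satisfies

$$P(\pi\mid v,s)=P_0(\pi\mid s)^{1-1/d}\prod_jh_j(v).$$

Therefore

$$\begin{aligned}
I_{t'}-I_0&=\sum_j\mathbb E\log h_j(v)-\Big(1-\frac1d\Big)\mathbb E\log\frac{P(\Pi_{t'}\mid s)}{P_0(\Pi_{t'}\mid s)}+\frac1dH(\Pi_{t'}\mid s)\\
&\le\frac rd\sum_j\mathbb E\log\chi_j(v)+\frac{t'S}d.
\end{aligned}\tag{9}$$

*Charging each minibatch.* Let $\iota_t$ be the logarithm of the posterior density of $v$ given $(s,\Pi_t)$, relative to the uniform law and evaluated at $v$. Then $\mathbb E\,\iota_t=I_t$.

Choose, as a function of $(s,\Pi_{t'})$, a set $\mathcal J$ of exactly $m$ indices that contains every minibatch accessed at steps $t+1,\dots,t'$. Both $\chi_j$ and $\mathcal J$ are determined by $(s,\Pi_{t'})$. Jensen's inequality, conditioned on these variables, gives

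$$\mathbb E\big[\mathbf 1_{j\in\mathcal J}\,(\log\chi_j(v)-\iota_{t'})\big]\le0.$$

If $j\notin\mathcal J$, then $\chi_j$ equals the corresponding function $\chi_j^{(t)}$ at time $t$. Since $\log y\le y$,

$$\mathbb E\big[\mathbf 1_{j\notin\mathcal J}\,(\log\chi_j(v)-\iota_t)\big]\le\mathbb E\big[\chi_j^{(t)}(v)\,e^{-\iota_t}\big]\le1.$$

Sum both inequalities over $j$ and use $|\mathcal J|=m$. This gives

$$\sum_j\mathbb E\log\chi_j(v)\le mI_{t'}+(p-m)I_t+p.$$

Substituting into (9) proves the lemma. ∎

Both theorems use the following consequence of (3) and Lemma A.1. Suppose that after $T$ accesses, the algorithm names a line within distance $0.9$ of $v$ with probability at least $0.4$. Then, for $d$ larger than a universal constant,

$$I_T\ge0.4\,(d-2)\log(10/9)-\log(2d)\ge cd.\tag{10}$$

*Proof of Theorem 4.2.* By averaging, we may assume that the algorithm is deterministic. The hypotheses imply $d\ge2/\lambda$, so $d$ is large.

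*A good solution reveals $v$.* Let $\Sigma=\sum_jA_j^{\mathsf T}A_j$, and note that $\Sigma v=0$. Write $s=\sigma v+z_\perp$ with $z_\perp\perp v$, and put

$$\xi=\lambda\,z_\perp^{\mathsf T}(\Sigma+\lambda I)^{-1}z_\perp.$$

The minimizer is $x^\star=\lambda(\Sigma+\lambda I)^{-1}s$. Hence

$$\|x^\star-\sigma v\|^2\le\xi\qquad\text{and}\qquad f_{s,\lambda}(0)-f_{s,\lambda}(x^\star)=\tfrac\lambda2(\sigma^2+\xi).$$

Lemma A.2 gives $\mathbb E\,\xi\le\sqrt\lambda$, and $\sigma\sim N(\sqrt\gamma,1/d)$. By the Markov and Chebyshev inequalities, with probability at least $0.9$ we have $\xi\le\gamma/400$ and $\sigma^2\ge\gamma/4$.

On that event, strong convexity shows that an output $\hat x$ of relative error at most $1/2$ satisfies

$$\|\hat x-\sigma v\|\le\sqrt{(\sigma^2+\xi)/2}+\sqrt\xi\le0.9\,|\sigma|.$$

So (10) applies.

*Information grows slowly.* Let $m=\lfloor p/2\rfloor$, and pad the computation to $N=\lceil T/m\rceil$ epochs of $m$ accesses. Since $pr=d$, Lemma 4.1 shows that one epoch increases $I_t$ by at most

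$$2\big(I_0+1+NmS/d\big)\le\gamma d+2+N\lambda d.$$

Together with (10), this gives

$$c\le C(N+1)\sqrt\lambda+N^2\lambda.$$

Thus $N+1\ge c/\sqrt\lambda$. For small enough $\lambda_0$, it follows that $T\ge(N-1)m\ge c\,p/\sqrt\lambda$. ∎

*Proof of Theorem 4.3.* The claim is vacuous if $g<1/d$, so assume $1/d\le g\le g_0$. Use Instance 2 with $p=2$, $\gamma=0$ and $2r=(1+\delta)d$, where $r$ is chosen so that $36\sqrt g\le\delta\le72\sqrt g$. For small $g_0$, we have $\delta\le1/2$ and $d$ is large.

Let the rows of $X$ be an orthonormal basis of $U_1=\ker A_1$, followed by one of $U_2=\ker A_2$. Then $X^{\mathsf T}X=P_{U_1}+P_{U_2}$ has top eigenvalue $2$, with eigenvector $v$.

*The gap.* Let $A$ stack $A_1$ and $A_2$. Then $2I-X^{\mathsf T}X\succeq A^{\mathsf T}A/\|A\|^2$.

For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt a-\sqrt b-3,\ \sqrt a+\sqrt b+3]$ with probability at least $1-2e^{-9/2}$ (Davidson and Szarek, 2001). So with probability at least $0.97$, the singular values of $A$ on $v^\perp$ lie in $[\delta/4,3]$. In that case $\lambda_2\le2-\delta^2/144\le2(1-g)$.

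After fixing the algorithm's randomness, (10) therefore applies with $T=2P$.

*The growth rate.* Lemma 4.1 with $m=1$ and $I_0=0$ reads

$$(d-r)I_{t+1}\le rI_t+2r+TS\qquad(t<T).$$

Since $r/(d-r)=(1+\delta)/(1-\delta)\le e^{3\delta}$,

$$cd\le I_T\le\frac{2r+TS}{\delta d}\,e^{3\delta T}\le\frac{3S}{\delta^2d}\,e^{4\delta T}.$$

Taking logarithms proves the theorem. ∎

## 5 Limits of the bounds

**One example at a time.** Theorem 4.2 needs fixed minibatches of size at least about $\kappa S/d$. It does not cover algorithms that choose single examples in an arbitrary order, and Corollary 3.4 does not cover a fresh shuffle in every pass. Our argument charges for the whole memory state at each access, and this charge is too large when an access reads only one example.

**The memory threshold.** The exponent of $d$ in our thresholds cannot be improved, since the Hessian has $O(d^2)$ entries. We do not claim that their dependence on $n$, $\kappa$ and $\epsilon$ is optimal. For two parties, we prove that $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds are needed up to $d^2/\sqrt\kappa$ bits of communication, when $\kappa\le d$. Whether this persists up to $cd^2$ bits remains open.

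## A Technical lemmas

The first lemma converts the accuracy of an estimate into information. The second bounds the resolvent of a nearly square Gaussian matrix.

**Lemma A.1.** *Let $v$ be a uniform unit vector in $\mathbb R^k$, with $k\ge3$, and let $\ell$ be a fixed line through the origin. Then $\mathbb E\operatorname{dist}(v,\ell)^{-(k-2)}\le2k$.*

*Proof.* The distance is $\sin\vartheta$, where $\vartheta\in[0,\pi]$ has density proportional to $\sin^{k-2}\vartheta$. The expectation is therefore $\pi/\int_0^\pi\sin^{k-2}\vartheta\,d\vartheta$. The integral is at least $\int_0^\pi\sin^{k-2}\vartheta\,|\cos\vartheta|\,d\vartheta=2/(k-1)$. ∎

**Lemma A.2.** *Let $B\in\mathbb R^{d\times(d-1)}$ have independent $N(0,1/d)$ entries, and let $G=(B^{\mathsf T}B+\lambda I)^{-1}$ with $\lambda>0$. Then $\mathbb E\operatorname{tr}G\le d/\sqrt\lambda$.*

*Proof.* Gaussian integration by parts gives

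$$\begin{aligned}
\mathbb E\operatorname{tr}(B^{\mathsf T}BG)&=\frac1d\,\mathbb E\sum_{i,j}\frac{\partial(BG)_{ij}}{\partial B_{ij}}\\
&=\frac1d\,\mathbb E\Big[d\operatorname{tr}G-\operatorname{tr}(B^{\mathsf T}BG^2)-\operatorname{tr}(B^{\mathsf T}BG)\operatorname{tr}G\Big].
\end{aligned}$$

Substitute $B^{\mathsf T}BG=I-\lambda G$. The right side becomes $\frac\lambda d\,\mathbb E[\operatorname{tr}(G^2)+(\operatorname{tr}G)^2]$, and the left side is at most $d$. Hence $(\mathbb E\operatorname{tr}G)^2\le d^2/\lambda$. ∎
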